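\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=0.95in,height=8.6in]{geometry}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\tP{\tilde{\mathbb{P}}}
\newcommand\tE{\tilde{\mathbb{E}}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}
\newcommand\cC{\mathcal{C}}
\newcommand\cV{\mathcal{V}}
\newcommand\cK{\mathcal{K}}
\newcommand\cH{\mathcal{H}}
\newcommand\fF{\mathfrak{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[Basis Functions for Optimal Stopping Under Partial Information]{Basis Functions for Optimal Stopping Under Partial Information: Thresholds versus Values in a Monotone Scalar Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

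\begin{abstract}
We ask how many basis functions of an infinite-dimensional filter are needed to solve a partially observed stopping problem. The signal is a scalar diffusion, observed linearly in independent white noise on a finite horizon. Its drift is linear up to the derivative of a bounded smooth potential, and its prior is a bounded smooth perturbation of a Gaussian. The running reward is uniformly increasing in the signal. We show that the stopping threshold is approximated to accuracy $\eps$ by $\eps^{-o(1)}$ basis functions that do not depend on the reward. Maximizing the empirical reward over $\eps^{-3-o(1)}$ paths, with the exact filter, then gives an $\eps$-optimal rule. The value function behaves in the opposite way. Under an explicit non-degeneracy condition on the potential, no reward-independent basis approximates it at an algebraic rate, uniformly over rewards and dates. The upper bound comes from approximating the free boundary within $\eps$ by holomorphic functions of the filter, on balls whose radius is a negative power of $\log(1/\eps)$.
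\end{abstract}

\keywords{optimal stopping, nonlinear filtering, regression Monte Carlo, free boundary, Kolmogorov width}
\maketitle

\section{Introduction}

Let $W$ and $U$ be independent scalar Wiener processes, and consider a signal $X$ and an observation process $Y$ given by
\begin{align}\label{eq:model}
dX_t=\bigl(-\kappa X_t+\Psi'(X_t)\bigr)\,dt+dW_t,\qquad dY_t=X_t\,dt+dU_t .
\end{align}
Here $\Psi$ is a bounded smooth potential, which need not be small. A controller who sees only $Y$ solves
\begin{align}\label{eq:problem}
\sup_{\tau\le T}\ \E\int_0^\tau f(s,X_s)\,ds,
\end{align}
over stopping times of $Y$. The reward rate $f$ is uniformly increasing in $x$. Precise assumptions are in Section \ref{sec:filter}. The state variable for \eqref{eq:problem} is the conditional law $\pi_t$ of $X_t$, which in general has no finite-dimensional parametrization.

Ludkovski \cite{Lud} proposed to solve such problems by simulating the filter and regressing future cashflows on $r$ functions of it, as in Longstaff and Schwartz \cite{LS}. His error bound contains the distance from the continuation value to the span of the basis. He expected this term to be small, but could not estimate it, because the regularity of the solution in $\pi_t$ was unknown. The relation between the number of basis functions and the number of paths was left open. The finite-dimensional theory \cite{Egloff} does not supply it, since its rates deteriorate as the dimension grows. Other approaches quantize the filter \cite{PRS,SDN} or approximate the control problem by particle systems \cite{BEHZ}. The nested scheme of Chen and Goldberg \cite{CG} needs no basis, but its cost bound is exponential in a power of $1/\eps$.

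Some regularity results are available. De Angelis and Stabile \cite{DS} obtained Lipschitz boundaries without ellipticity, and De Angelis and Lamberton \cite{DL} gave a probabilistic proof of $C^1$ regularity for scalar diffusions. For the finite-dimensional Kolmogorov operator, see the recent work of Nystr\"om \cite{Ny} and of Jeon, Kim and Oh \cite{JKO}. In Hilbert spaces, \cite{FFRR,BF} prove continuous differentiability of the value function. Such results do not bound the number of basis functions algebraically. In infinitely many variables one needs control of derivatives of all orders.

In this paper we answer the question for \eqref{eq:model}--\eqref{eq:problem}. The answer depends on which object is approximated. The filter is a pair $(m_t,v_t)$, where $m_t$ is a scalar and $v_t$ is a function, and it is optimal to stop when $m_t\le b(t,v_t)$. We prove the following.
\begin{itemize}
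\item On balls of radius $c(\log 1/\eps)^{-a}$, the threshold $b(t,\cdot)$ is within $\eps$ of a bounded holomorphic function (Theorem \ref{thm:holo}).
\item For every $\eta>0$ and all small $\eps$, one explicit family of at most $\eps^{-\eta}$ basis functions approximates $b(t,\cdot)$ within $\eps$, for all dates and all admissible rewards (Theorem \ref{thm:basis}). With this basis and the exact filter, $\eps^{-3-2\eta}$ paths suffice to select an $\eps$-optimal rule (Theorem \ref{thm:paths}).
\item Suppose that the function $\Theta$ in \eqref{eq:Theta} is not a trigonometric polynomial. Then for every $\eta>0$, any reward-independent choice of $r$ basis functions per date has $L^2$ error at least $c_\eta r^{-\eta}$ for the value function, for some admissible reward and some date (Theorem \ref{thm:lower}).
\end{itemize}
So in a single model the threshold is approximated faster than every power of $r$, and the value function more slowly than every power. The value function has a kink across a hypersurface whose orientation depends on the reward, and a fixed basis cannot resolve all these kinks. The hypersurface itself is very smooth.

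\begin{rem}
Several ideas are borrowed. The index in Section \ref{sec:snell} is of Gittins type, and the comparison of derivatives that gives the Lipschitz bounds is in the spirit of \cite{DS}. The reflection argument in Lemma \ref{lem:mono} goes back to Karlin and McGregor \cite{KM}. Steering a perturbed path by a Girsanov drift is related to Krylov's quasiderivatives \cite{Kr}, and iterating a superlinear gain on shrinking complex domains follows Kolmogorov and Moser. We count Taylor terms as in Cohen, DeVore and Schwab \cite{CDS}, and the plane-wave argument in the lower bound is Barron's \cite{Bar}. Empirical maximization over stopping regions was analyzed by Belomestny \cite{Bel}. The main new step is Lemma \ref{lem:step}, which improves a holomorphic approximation of a free boundary using noise in only one direction.
\end{rem}

Section \ref{sec:filter} sets up the filter and the threshold, and Section \ref{sec:algo} describes the basis and the algorithm. Section \ref{sec:reg} proves the regularity theorem, which Section \ref{sec:errors} turns into error bounds. The lower bound is in Section \ref{sec:lower}, and Section \ref{sec:concl} lists what remains open.

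\subsection{Applications}
\subsubsection*{Abandoning a project}
Let $X$ be the hidden profitability of a project and $Y$ its cumulative revenue. With running cost $c$ and discount rate $\rho$, the abandonment problem has $f=\e^{-\rho t}(x-c)$. For $\kappa>0$, a compactly supported $\Psi$ can give $X$ two or more metastable levels.

\subsubsection*{Replacing a machine}
Let $X$ be the quality of a machine, as in the reliability example of \cite{Lud}. The reward $Y_\tau-c\tau-g(X_\tau)$ reduces to \eqref{eq:problem} by Dynkin's formula, with $f=x-c-\mathcal Ag$, where $\mathcal A$ is the generator of $X$. Our results apply whenever this $f$ satisfies Assumption \ref{as:f}.

\section{Optimization Problem}\label{sec:filter}
\subsection{Notation}
\begin{itemize}
\item $\cC^j_b$ is the space of functions on $\R$ with bounded continuous derivatives up to order $j$, with norm $\|\cdot\|_{j,\infty}$.
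\item $\cV_A=\{v\in\cC_b^2: v\ge 1/A,\ \|v\|_{2,\infty}\le A\}$.
\item For a path $B$ we write $B^*_s=\sup_{r\le s}|B_r|$.
\item Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, are uniform over dates, rewards and histories.
\end{itemize}

\subsection{Filtering Model}
Let $P$ solve $\dot P=1-2\kappa P-P^2$ with $P_0>0$. Put $\lambda_t=1/P_t-\kappa$ and $k_t=\lambda_t-P_t$, and let $\gamma_{t,m}$ be the Gaussian law with mean $P_tm$ and variance $P_t$.

\begin{assume}\label{as:model}
We have $\kappa\ge0$, and both $\Psi$ and $\kappa x\Psi'$ belong to $\cC_b^\infty$. The variable $X_0$ is independent of $(W,U)$ and has law $\e^{\Psi}v_0\,\gamma_{0,m_0}$, where $v_0\in\cC_b^\infty$ and $\inf v_0>0$.
\end{assume}

\begin{assume}\label{as:f}
For a fixed $A_0\ge2$, the reward belongs to the class $\fF$ of $C^1$ functions satisfying
$$1/A_0\le\partial_xf\le A_0,\qquad |f(t,0)|\le A_0,\qquad|\partial_tf|\le A_0(1+|x|).$$
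\end{assume}
Both assumptions are in force throughout. Our reference measure $\tP$ is the linear model with $\Psi=0$ and $v_0=1$. By the Girsanov and It\^o formulas, the density of $\PP$ with respect to $\tP$ up to time $t$ is
\begin{align}\label{eq:Theta}
v_0(X_0)\exp\Bigl(\Psi(X_t)-\int_0^t\Theta(X_s)\,ds\Bigr),\qquad \Theta=\tfrac12\Psi''+\tfrac12(\Psi')^2-\kappa x\Psi' .
\end{align}
This density is bounded above and away from zero. Under $\tP$ the Kalman--Bucy filter is $\gamma_{t,m_t}$, where
\begin{align}\label{eq:m}
dm_t=dY_t-\lambda_tm_t\,dt=-k_tm_t\,dt+dB_t,
\end{align}
and the innovation $B$ is a $\tP$-Wiener process with the same filtration as $Y$. By the Kalman smoothing formulas, the reversed path $\Xi_r=X_{t-r}$ has, given the observations up to $t$, initial law $\gamma_{t,m_t}$ and dynamics
\begin{align}\label{eq:Xi}
d\Xi_r=(\mu_{t-r}-\lambda_{t-r}\Xi_r)\,dr+dW'_r .
\end{align}
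Here $\mu=(m_s)_{s<t}$ and $W'$ is a Wiener process. Bayes' formula now gives $\pi_t\propto\e^{\Psi}v_t\,\gamma_{t,m_t}$, with
\begin{align}\label{eq:v}
v_t(x)=\E\Bigl[v_0(\Xi_t)\,\e^{-\int_0^t\Theta(\Xi_r)dr}\Bigm|\Xi_0=x\Bigr].
\end{align}
The process $\Xi$ is affine in $x$ with deterministic slope. So, whatever the observations, $v_t$ lies in a fixed set
$$\cK=\{v: v\ge 1/A_1,\ \|v\|_{j,\infty}\le C_j\text{ for all }j\}.$$

\subsection{Snell Envelope and Threshold}\label{sec:snell}
Fix $A$, a starting time $t_0$ and a function $v\in\cV_A$. A \emph{history} is a triple $h=(t,p,\mu)$ with $t\in[t_0,T]$, $\|p\|_{2,\infty}\le1/(2A)$ and $\mu\in L^2(t_0,t)$. We always write $u=T-t$. Define $v_h$ by \eqref{eq:v}, starting from $v+p$ at time $t_0$. All the $v_h$ lie in one set $\cV_C$.

A \emph{perturbation} of $h$ is a pair $\xi=(p',\mu')$, real or complex, with norm $\|p'\|_{2,\infty}+\|\mu'\|_{L^2}$. We write $h\oplus y$ for the history extended by a path $y$ on $[t,t+\theta)$. Set
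$$F(h,m)=\int f(t,x)\,\e^{\Psi(x)}v_h(x)\,\gamma_{t,m}(dx),$$
and let $F^1$ be the same integral with $1$ in place of $f$. Then $c\le F^1\le C$, and $F/F^1$ is the mean of $f(t,\cdot)$ under the filter. We write $F_m=\partial_mF$.

Let $M$ be the solution of \eqref{eq:m} started from $m$ at time $t$, indexed by elapsed time and driven by a $\tP$-Wiener process $B$. Put $h_s=h\oplus M|_{[0,s)}$ and $F_s(h,m)=F(h_s,M_s)$. The unnormalized value and the \emph{index} are
$$S(h,m)=\sup_{\tau\le u}\tE\int_0^\tau F_s\,ds,\qquad
\Gamma(h,m)=\sup_{\tau\le u,\ \tE\tau>0}\frac{\tE\int_0^\tau F_s\,ds}{\tE\tau},$$
with $\Gamma=F$ when $u=0$. The value of \eqref{eq:problem} from this state is $S/F^1$. For $u>0$ we have $S>0$ exactly when $\Gamma>0$. By Snell envelope theory \cite[Appendix D]{KS}, the first zero $\tau^*$ of $S(h_s,M_s)$ is optimal, and $\int_0^sF_r\,dr+S(h_s,M_s)$ is a martingale up to $\tau^*$.

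\begin{lemma}\label{lem:F}
The following hold for $F$ and for $F^1$.
\begin{enumerate}
\item[(i)] The map $(\xi,z)\mapsto F(h+\xi,m+z)$ is entire, and is bounded by $C(1+|m|)$ for $\|\xi\|+|z|\le2$.
\item[(ii)] If $y$ has duration $\theta$ and $\theta+s\le u$, then
$$|F_s(h\oplus y,m)-F_s(h,m)|\le C\theta\,(1+|m|+\|y\|_\infty+B^*_s)^2 .$$
\end{enumerate}
\end{lemma}
\begin{proof}
The function $F$ is affine in $p$. Adding $\mu'$ to $\mu$ multiplies the integrand of \eqref{eq:v} by $\exp(\int\mu'_{t-r}dW'_r-\frac12\int(\mu')^2)$. Adding $z$ to $m$ multiplies $\gamma_{t,m}$ by $\exp(z(x-P_tm)-P_tz^2/2)$. This proves (i).

By the Markov property of $\Xi$,
\begin{align}\label{eq:Fs}
F_s(h,m)=\E\Bigl[f(t+s,\Xi_0)\,\e^{\Psi(\Xi_0)}v_h(\Xi_s)\,\e^{-\int_0^s\Theta(\Xi_r)dr}\Bigr],
\end{align}
where $\Xi_0\sim\gamma_{t+s,M_s}$, the drift in \eqref{eq:Xi} uses $M$, and $M$ is held fixed. Passing to $h\oplus y$ has two effects. It changes $v_h(x)$ by $O(\theta(1+|x|+\|y\|_\infty))$, by It\^o's formula. It also shifts the time argument of $f,P,\lambda,k$ by $\theta$, which moves $M$, and $\Xi$ in $L^2$, by $O(\theta(1+|m|+B_s^*))$. The integrand in \eqref{eq:Fs} is Lipschitz in $\Xi$ with constant $C(1+|\Xi_0|)$, so (ii) follows.
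\end{proof}

\begin{lemma}\label{lem:occ}
For a stopping time $\tau\le u$, $s\le u$, $j\ge0$ and $\alpha\ge1$,
$$\tE[(B^*_s)^j;\tau>s]\le C_ju^{j/2}\bigl(\tP(\tau>s)+\tE\tau/u\bigr),\qquad
\tE\int_0^\tau\e^{\alpha B^*_s}ds\le C\e^{C\alpha^2}\,\tE\tau .$$
In particular $\tE\int_0^\tau(B_s^*)^jds\le C_ju^{j/2}\,\tE\tau$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first time that $|B|=\sqrt u$. Then $u\,\tP(\sigma<\tau)\le\tE B^2_{\sigma\wedge\tau}\le\tE\tau$. Before $\sigma$ use $B^*\le\sqrt u$. After $\sigma$ use the strong Markov property and the Gaussian tail of $B^*_u$.
\end{proof}

Lemmas \ref{lem:F} and \ref{lem:occ} show that $\Gamma$ is Lipschitz in $m$ and in real perturbations of $h$, uniformly for bounded $m$.

\begin{lemma}\label{lem:mono}
The function $\Gamma(h,\cdot)$ has a unique zero $b(h)$, and $|b|\le C$. Moreover $\Gamma(h,m)$ has the sign of $m-b(h)$, and $|\Gamma(h,m)|\ge c|m-b(h)|$. Finally, $F_m\ge c$ wherever $|F|\le c$.
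\end{lemma}
\begin{proof}
For $m\ge0$ we have $F_s\ge cm-C(1+B_s^*)$, and for $m\le0$ we have $F_s\le cm+C(1+B^*_s)$. By Lemma \ref{lem:occ}, $\Gamma$ has a zero, and all its zeros are bounded.

Start the model \eqref{eq:model} from the filter of the state $(h,m)$, and measure time from $t$. Let $\Pi$ be the conditional law of the signal on $[0,s]$ given any observation path. We claim that, for $r\le s$,
\begin{align}\label{eq:cov}
c\le\Cov_\Pi(\phi(X_s),X_r)\le C\qquad\text{when }\phi(x)=x\text{ or }\phi=f(t+s,\cdot).
\end{align}
By \eqref{eq:Theta}, $\Pi$ has density between $c$ and $C$ with respect to a Gaussian law whose covariance does not depend on the observations. This gives the upper bound. For independent copies $X,X'$, the covariance is half the mean of $(\phi(X_s)-\phi(X'_s))(X_r-X_r')$. Exchanging the two paths after their first meeting in $[r,s]$ preserves $\Pi\otimes\Pi$ and changes the sign of this product. So only pairs that do not meet contribute, and their contribution is non-negative. Under the Gaussian law, $X-X'$ is a centered process of the form \eqref{eq:Xi}, with doubled variance. Hence $X-X'\ge1$ on $[0,s]$ with probability at least $c$, and \eqref{eq:cov} follows.

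Define $\hat\Gamma$ like $\Gamma$, but with expectations under the model \eqref{eq:model} and with reward $\pi_s(f)$. The density of the observation law with respect to $\tP$ is $F^1_s/F^1_0\in[c,C]$. So $\hat\Gamma$ and $\Gamma$ have the same sign and comparable size. It suffices to show that
\begin{align}\label{eq:hat}
\hat\Gamma(h,m+z)\ge\hat\Gamma(h,m)+cz\qquad(z\ge0).
\end{align}
Realize the observation processes $Y$ and $Y^z$ of these two problems with the same innovation process $I$, by solving $dY=\pi_s(x)\,ds+dI$. The drift is Lipschitz in the path, by the formulas proving Lemma \ref{lem:F}(i). So $Y$, $Y^z$ and $I$ generate the same filtration.

Raising $m$ by $z$ multiplies the prior by a constant times $\e^{zx}$, which amounts to a jump of size $z$ in the observation at time $0$. Let $\Delta=z+Y^z-Y$. Differentiating the likelihood along the paths $Y+\alpha\Delta$, $0\le\alpha\le1$, gives
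$$\pi^z_s(\phi)-\pi_s(\phi)=\int_{[0,s]}K_\phi(s,r)\,d\Delta_r,\qquad c\le K_\phi\le C,$$
by \eqref{eq:cov}. For $\phi(x)=x$ the left side is $\dot\Delta_s$. This is a linear Volterra equation with a positive kernel, so $\Delta$ is non-decreasing. Taking $\phi=f$ gives $\pi_s^z(f)\ge\pi_s(f)+cz$, which proves \eqref{eq:hat}.

Lastly, $F_m=F^1\Cov(f,x)+F\,\partial_m\log F^1$, where the covariance is taken under the filter. The factor $\partial_m\log F^1$ is bounded, so \eqref{eq:cov} gives the final assertion.
\end{proof}

By \eqref{eq:Fs}, $b(h)$ depends only on $(t,v_h)$, and we also write it as $b(t,v_h)$. The optimal rule stops at the first time that $m_t\le b(t,v_t)$, or at $T$.

\section{New Algorithm}\label{sec:algo}
\subsection{Basis Functions}\label{sec:basis}
Fix an accuracy $\eps$ and an integer $k\ge2$. Put
$$L=\log(1/\eps),\qquad \Lambda=A_2\sqrt L,\qquad \Omega=L^{1/4},$$
where $A_2$ is a large constant. Let $R=R(\eps)$ be the radius in Theorem \ref{thm:holo} below, for a value of $A$ that is large in terms of $\cK$.

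Take a cutoff $0\le\chi\le1$ that equals $1$ on $[-\Lambda,\Lambda]$ and $0$ outside $[-\Lambda-1,\Lambda+1]$, with derivative bounds independent of $\Lambda$. For $v\in\cK$, let $\tilde v$ be the $4\Lambda$-periodic function that equals $1+\chi(v-1)$ on $[-2\Lambda,2\Lambda]$. Split its real Fourier series as $\tilde v=\sum_{l\ge0}v^{(l)}$. The block $v^{(0)}$ contains the frequencies up to $\Omega$, and for $l\ge1$ the block $v^{(l)}$ contains those in $(2^{l-1}\Omega,2^l\Omega]$. A Fourier coefficient in block $l$ is given \emph{weight} $l+1$.

Using a maximal separated set, partition the possible values of $v^{(0)}$ into Borel cells of $\cC^2_b$-diameter at most $4^{-k}R/2$. The basis functions $\varphi_1,\dots,\varphi_r$ are the products of the indicator of a cell with a monomial in the Fourier coefficients of total weight at most
$$n_*=\lceil 2L/(k-1)\rceil.$$
They depend neither on the date nor on $f\in\fF$.

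\subsection{Overall Algorithm}\label{sec:overall}
\begin{itemize}
\item Take $n=\lceil L^3/\eps\rceil$ and dates $t_j=jT/n$.
\item Simulate $N$ independent paths of $(X,Y)$ under $\PP$, and compute $(m_t,v_t)$ along each of them.
\item For a rational array $\alpha=(\alpha_{ji})$, let $\tau_\alpha$ be the first date $t_j$, $j<n$, at which $m_{t_j}\le\sum_i\alpha_{ji}\varphi_i(v_{t_j})$. If there is none, let $\tau_\alpha=T$.
\item Return an array $\hat\alpha$ that maximizes the sample mean of $\int_0^{\tau_\alpha}f(s,X_s)\,ds$.
\end{itemize}
We bound the statistical cost of this procedure. We make no claim about the running time of the last step.

\section{Regularity of the Threshold}\label{sec:reg}
We first collect estimates in real variables. In the next two lemmas, values of $m$ and inserted paths $y$ are bounded by a fixed constant, on which $C$ may depend. Let
$$c_0=\sup_{\tau\le1,\ \tE\tau>0}\frac{\tE\int_0^\tau B_s\,ds}{\tE\tau}.$$
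This constant is finite by Lemma \ref{lem:occ}. It is positive, as one sees by stopping at time $1/2$ if $B_{1/2}<0$ and at time $1$ otherwise.

\begin{lemma}\label{lem:b}
There is $u_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $|b(h+\xi)-b(h)|\le C_b\|\xi\|$ for real $\xi$.
\item[(b)] At $m=b(h)$ we have $c\sqrt u\le-F\le C\sqrt u$. If $u\le u_0$, then also $F_m\ge c$ and $F=-c_0F_m\sqrt u+O(u)$.
\item[(c)] If $y$ has duration $\theta\le u$, then
$$b(h\oplus y)-b(h)=c_0\bigl(\sqrt u-\sqrt{u-\theta}\bigr)+O\bigl(\min(\theta/\sqrt u,\,u)\bigr).$$
In particular, the error is $O(\theta^{2/3})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the Lipschitz bound on $\Gamma$ and Lemma \ref{lem:mono}.

We have $M_s-m=B_s+O(s(1+B_s^*))$, so Lemma \ref{lem:F} gives
\begin{align}\label{eq:exp}
F_s=F+F_mB_s+O\bigl((s+(B_s^*)^2)(1+B_s^*)^2\bigr).
\end{align}
Combine this with Lemma \ref{lem:F}(ii), Lemma \ref{lem:occ} and Brownian scaling. With $F$ and $F_m$ evaluated at $(h,m)$, we obtain
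\begin{align}
\Gamma(h,m)&\ge F+c_0|F_m|\sqrt{u'}-Cu'\qquad(0\le u'\le u),\label{eq:G1}\\
\Gamma(h\oplus y,m')&=F+F_m(m'-m)+c_0|F_m|\sqrt{u-\theta}+O\bigl(u+|m'-m|^2\bigr).\label{eq:G2}
\end{align}
Take $m=b(h)$. Then \eqref{eq:G2} with $\theta=0$ and $m'=m$ gives $F=-c_0|F_m|\sqrt u+O(u)$, and \eqref{eq:G1} gives $F\le0$. By Lemma \ref{lem:mono}, either $-F\ge c$ or $F_m\ge c$. In the second case, \eqref{eq:G1} with $u'$ a small multiple of $u$ gives $-F\ge c\sqrt u$. This proves (b).

For (c), first let $u\le u_0$. Taking $m'=b(h)+c_0(\sqrt u-\sqrt{u-\theta})$ in \eqref{eq:G2} gives $\Gamma(h\oplus y,m')=O(u)$. By Lemma \ref{lem:mono}, the error in (c) is $O(u)$. For $u>u_0$ this bound is trivial.

It remains to prove the bound $O(\theta/\sqrt u)$, and we may assume $\theta\le u/2$. Let $J(\tau)=\tE\int_0^\tau(F_s-F)\,ds$, and for $\tau\le u$ put $\tau'=\tau\wedge(u-\theta)$. For $s\ge u/2$ we have $\tP(\tau>s)\le2\tE\tau/u$. Hence \eqref{eq:exp} and Lemma \ref{lem:occ} give
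\begin{align}\label{eq:trunc}
|J(\tau')|\le C\sqrt u\,\tE\tau',\qquad |J(\tau)-J(\tau')|\le\frac{C\theta}{\sqrt u}\,\tE\tau,\qquad \tE\tau-\tE\tau'\le\frac{2\theta}u\,\tE\tau .
\end{align}
So shortening the horizon by $\theta$ changes the index by $O(\theta/\sqrt u)$. On the shortened horizon, replacing $h$ by $h\oplus y$ changes it by $O(\theta)$, by Lemmas \ref{lem:F}(ii) and \ref{lem:occ}. Therefore $b(h\oplus y)-b(h)=O(\theta/\sqrt u)$. The term with $c_0$ has the same bound.
\end{proof}

In particular, the distance $D_s=M_s-b(h_s)$ is continuous in $s$.

\begin{lemma}\label{lem:S}
Let $d=m-b(h)$. For $0\le d\le1$ we have $S(h,m)\le C(\sqrt u+d)d^2$. For $0\le d\le\sqrt u$, with $u>0$ and $\varrho=d/\sqrt u$,
$$S(h,m)=-F(h,m)\,d^2+O\bigl(\sqrt u\,d^2\varrho^{1/2}\bigr).$$
\end{lemma}
\begin{proof}
We first show that
\begin{align}\label{eq:tau}
\tE\tau^*\le Cu\varrho^{1/2}.
\end{align}
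We may assume $0<\varrho\le1/2$. Put $\theta=\varrho u$. On $\{B^*_\theta\le1\}$, Lemma \ref{lem:b}(c) gives $D_s\le B_s+C\varrho\sqrt u$ for $s\le\theta$. Hence $\tP(\tau^*>\theta)\le C\varrho^{1/2}$, and \eqref{eq:tau} follows.

Let $\psi(z)=S(h,b(h)+z)$. Since $S\le\Gamma\,\tE\tau^*$ in the continuation region, we have $\psi(z)=o(z)$ as $z\downarrow0$.

Fix $z\in(0,d)$ and start $M$ from $m'=b(h)+z$. Let $\sigma$ be the exit time of $B$ from $(-a,a)$, capped at $a^{3/2}$. For small $a$ we have $\sigma\le\tau^*$. Compare the states $(h_\sigma,M_\sigma)$ and $(h,m'+B_\sigma)$ by using the optimal rule of each in the other, truncated if necessary. Both rules obey \eqref{eq:tau}, and $|F|\le C\sqrt u$ at both states. Lemmas \ref{lem:F} and \ref{lem:occ} and \eqref{eq:trunc} therefore give
$$|S(h_\sigma,M_\sigma)-\psi(z+B_\sigma)|\le\frac{C\sigma}{\sqrt u}\,u\varrho^{1/2}.$$
The cap is reached with probability $o(a^2)$. So the martingale property yields
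$$\frac{\psi(z+a)+\psi(z-a)-2\psi(z)}{a^2}=-2F(h,m')+O(\sqrt u\,\varrho^{1/2})+o(1)\qquad(a\downarrow0).$$
We may replace $F(h,m')$ by $F(h,m)$, at a cost $O(d)=O(\sqrt u\,\varrho)$.

By Schwarz's theorem, a continuous function with non-negative upper symmetric second derivative is convex. Thus $\psi(z)+(F(h,m)\pm C\sqrt u\varrho^{1/2})z^2$ is convex for the plus sign and concave for the minus sign. Both functions are $o(z)$ at $0$, and the expansion follows. It implies the first assertion for $d\le\sqrt u$. For $d>\sqrt u$, use $S\le\Gamma u\le Cd^3$.
\end{proof}

We pass from real to complex estimates with the two-constants theorem. Put $\nu=10^{-4}$.

\begin{lemma}\label{lem:two}
There is $N_0>1$ with the following property. If $g$ is holomorphic on $\{|\zeta|<N_0\}$, with $|g|\le1$ there and $|g|\le a\le1$ on the real diameter, then $|g(i)|\le a^{1-\nu}$.
\end{lemma}
\begin{proof}
The function $\log|g|$ is subharmonic. In the upper half-disc, the harmonic measure of the diameter seen from $i$ tends to $1$ as $N_0\to\infty$.
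\end{proof}
We apply this to $\zeta\mapsto g(\operatorname{Re}\xi+\zeta\operatorname{Im}\xi)$. A real estimate on a ball then extends to complex $\xi$, at the price of the exponent $1-\nu$ and of dividing the radius by $N_0+1$.

A \emph{$(w,R,K)$-approximation} is a family of functions $q_h$, one for each real history with $p=0$, with these properties. Each $q_h$ is holomorphic on $\{\|\xi\|<R\}$, is real for real $\xi$, and satisfies $|q_h(\xi)|\le K\|\xi\|$. The error
$$\delta_h(\xi)=b(h+\xi)-b(h)-q_h(\xi)$$
is at most $w$ in absolute value for real $\xi$. We also require joint measurability in $h$ and in the path component of $\xi$. Every construction below preserves this property.

\begin{lemma}\label{lem:step}
For each $K$ there are $c_K,R_K>0$ with the following property. Let $q$ be a $(w,R,K)$-approximation with $w,R\le R_K$ and $\log(1/w)\le R^{-1/100}$. Then there are holomorphic functions $g_h$ on $\{\|\xi\|<c_KR\}$, real for real $\xi$, such that
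$$|g_h|\le w^{0.999},\qquad\text{and}\qquad|\delta_h(\xi)-g_h(\xi)|\le w^{1.04}\quad\text{for real }\xi.$$
\end{lemma}
\begin{proof}
Constants may depend on $K$. We take $R_K$ small, and shrink the ball by a constant factor finitely many times. In this proof,
$$L=\log(1/w),\qquad w'=w^{1-3\nu},\qquad d_0=w^{0.95}.$$
Steps 1 to 4 treat the case $u>w^{3/2}$. The idea is to read the threshold from the value at distance $d_0$. That value can be computed with an error of order nearly $w^2$, although the threshold is known only within $w$.

\emph{Step 1: a stopping time that does not depend on $\xi$.}
Start $M$ from $b(h)+d_0$. Let $\sigma$ be the first time $s$ at which $D_s=w'$, or $s=u$, or one of the following \emph{failures} occurs:
$$|B_s-B_{s'}|\ge L\sqrt{s-s'}+w\ \text{ for some }s'\le s,\qquad\text{or}\qquad\int_0^sD_r^{-2}dr\ge L^3 .$$
A union bound over a grid of mesh $w^3$ shows that the first failure has probability at most $w^{10}$.

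For the second, let $y\le y_0$, where $y_0$ is a small constant. Suppose that $0<D_s\le y$ at a stopping time. If $B$ falls by $2y$ over the next $y^2$ units of time and oscillates by less than $1$, then $D$ reaches $0$, by Lemma \ref{lem:b}(c), unless the horizon comes first. This has conditional probability at least $c$. So the time spent in $\{D\le y\}$ before $\sigma$ exceeds $L^{3/2}y^2$ with probability at most $C\e^{-cL^{3/2}}$. Sum over the $O(L)$ dyadic values of $y$ between $w'$ and $y_0$. Outside an event of probability $w^{10}$ we get $\int_0^\sigma D^{-2}\le CL^{5/2}<L^3$.

\emph{Step 2: steering the perturbed path.}
Given a complex $\xi$, we perturb the future path $M$ by a complex function $\ell$. Let $\xi_s$ be $\xi$ extended by $\ell|_{[0,s)}$, and put $Q_s=q_{h_s}(\xi_s)$. On $[0,\sigma]$ define $\ell$ by
\begin{align}\label{eq:ell}
\dot\ell_s=L^6D_s^{-2}(Q_s-\ell_s),\qquad\ell_0=Q_0 .
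\end{align}
Then $\ell_s$ is a weighted average of the values $Q_r$, $r\le s$. Hence
$$|\ell_s|^2\le2K^2\Bigl(\|\xi\|^2+\int_0^s|\ell_r|^2dr\Bigr),$$
and Gronwall's inequality gives $|\ell_s|+|Q_s|+\|\xi_s\|\le C\|\xi\|$. We shrink the ball so that this sum is below $R/(2N_0+2)$. The Picard iterates of the averaging formula obey the same bounds, and $q_{h_s}$ is uniformly Lipschitz on the ball of radius $R/2$ by Cauchy's estimate. So \eqref{eq:ell} has a unique adapted solution, which is holomorphic in $\xi$.

We claim that, for $s\le\sigma$,
\begin{align}\label{eq:track}
|\ell_s-Q_s|\le\bigl(R^{0.1}+Cw^{2\nu}\bigr)D_s .
\end{align}
If $D_s\ge R^{0.9}$, this follows from $|\ell_s-Q_s|\le R$. Otherwise put $\theta=D_s^2/L^4$, and consider times $s'\in[(s-\theta)^+,s]$. No failure occurred before $s$, so $|M_{s'}-M_s|\le D_s/4$. In particular $M$ is bounded on this window, and Lemma \ref{lem:b}(c) gives $D_{s'}\le2D_s$. Thus the times before the window have total weight at most $\e^{-L^2/4}$ in the average defining $\ell_s$.

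Now compare $Q_s$ with $Q_{s'}$. For $|\zeta|<N_0$ put $\xi^\zeta_r=\operatorname{Re}\xi_r+\zeta\operatorname{Im}\xi_r$ and
$$G(\zeta)=q_{h_s}(\xi_s^\zeta)-q_{h_{s'}}(\xi_{s'}^\zeta).$$
This function is holomorphic, with $|G|\le2KR\le1$. For real $\zeta$, it is within $2w$ of
$$\bigl[b(h_s+\xi^\zeta_s)-b(h_{s'}+\xi^\zeta_{s'})\bigr]-\bigl[b(h_s)-b(h_{s'})\bigr].$$
Each bracket is the effect of inserting a bounded path of duration $s-s'$. Lemma \ref{lem:b}(c) applies to both, and the two terms with $c_0$ cancel. So $|G|\le C\theta^{2/3}+2w$ on the real diameter. Lemma \ref{lem:two} gives
$$|Q_s-Q_{s'}|=|G(i)|\le C\bigl(D_s^{1.3}+w^{1-\nu}\bigr).$$
Since $w'\le D_s<R^{0.9}$, this proves \eqref{eq:track}.

\emph{Step 3: a holomorphic approximation of the value.}
The path $M+\ell$ solves \eqref{eq:m} with the additional drift $\beta_s=\dot\ell_s+k_{t+s}\ell_s$. By \eqref{eq:ell}, \eqref{eq:track} and $L\le R^{-1/100}$,
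$$\int_0^\sigma|\beta_s|^2ds\le2L^{15}\bigl(R^{0.1}+Cw^{2\nu}\bigr)^2+CR^2\le1 .$$
So $Z=\exp(-\int_0^\sigma\beta\,dB-\frac12\int_0^\sigma\beta^2ds)$ has moments of every order, bounded uniformly in $\xi$. Put
$$\tilde S(\xi)=\tE\Bigl[Z\int_0^\sigma F(h_s+\xi_s,M_s+\ell_s)\,ds\Bigr].$$
By Lemma \ref{lem:F}(i), $|\tilde S|\le C$. The time $\sigma$ does not depend on $\xi$, and $\beta$ is a bounded holomorphic function of $\xi$ with values in the adapted square-integrable processes. With the moment bounds, this shows that $\tilde S$ is holomorphic.

Let $x(\xi)=(h+\xi,\ b(h)+q_h(\xi)+d_0)$ be the perturbed initial state, and suppose that $\xi$ is real. Under $Z\cdot\tP$, the path $M+\ell$ follows the reference dynamics from $x(\xi)$ up to $\sigma$. Its distance to the threshold is
$$D_s+\ell_s-Q_s-\delta_{h_s}(\xi_s)\in[D_s/2,\,2D_s],$$
by \eqref{eq:track}. So $\sigma$ precedes its optimal stopping time, and
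$$S(x(\xi))=\tilde S(\xi)+\tE\bigl[Z\,S(h_\sigma+\xi_\sigma,M_\sigma+\ell_\sigma)\bigr].$$
The value at $\sigma$ vanishes if $\sigma=u$. If $D_\sigma=w'$, it is at most $C\sqrt u\,w'^2$, by Lemma \ref{lem:S} and $w'\le\sqrt u$. Failures contribute $O(w^5)$, by the Cauchy--Schwarz inequality. Therefore
\begin{align}\label{eq:Stilde}
|S(x(\xi))-\tilde S(\xi)|\le C\sqrt u\,w'^2\qquad\text{for real }\xi .
\end{align}

\emph{Step 4: recovering the threshold.}
We first check that $|F(x(\xi))|\ge c\sqrt u$ for complex $\xi$ in a smaller ball. Let $u_1\le u_0$ be a small constant. For $u\ge u_1$, the bound follows from Lemmas \ref{lem:b}(b) and \ref{lem:F}(i). For $u<u_1$, the bounded holomorphic function $(F+c_0\sqrt uF_m)(x(\xi))$ is $O(u+d_0)$ for real $\xi$. By Lemma \ref{lem:two}, it is $O((u+d_0)^{1-\nu})$ on a smaller complex ball. Since $\sqrt u>w^{0.75}$, this is a small multiple of $\sqrt u$. As $\operatorname{Re}F_m\ge c$ on the ball, the bound follows.

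Define
$$g_h(\xi)=\frac1{2d_0}\Bigl(d_0^2+\frac{\tilde S(\xi)}{F(x(\xi))}\Bigr).$$
For real $\xi$, the state $x(\xi)$ is at distance $d_0-\delta_h(\xi)$ from the threshold. Lemma \ref{lem:S} applies with $\varrho\le2w^{0.2}$. Together with \eqref{eq:Stilde}, it gives
$$g_h(\xi)=\delta_h(\xi)+O\bigl(w'^2/d_0+d_0w^{0.1}\bigr)=\delta_h(\xi)+O(w^{1.049}).$$
In particular $|g_h|\le2w$ for real $\xi$, while $|g_h|\le C/(d_0\sqrt u)\le w^{-2}$ for complex $\xi$. Lemma \ref{lem:two}, applied to $w^2g_h$, gives $|g_h|\le2w^{1-3\nu}\le w^{0.999}$ on a smaller ball.

\emph{Step 5: the case $u\le w^{3/2}$.}
Let $g_h(\xi)=-F/F_m-c_0\sqrt u$, evaluated at $(h+\xi,\ b(h)+q_h(\xi))$. This is holomorphic and bounded, because $\operatorname{Re}F_m\ge c$. For real $\xi$, Lemma \ref{lem:b}(b) and Taylor's formula give $g_h=\delta_h+O(u+w^2)$. Lemma \ref{lem:two} gives the complex bound as before.
\end{proof}

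Iterating Lemma \ref{lem:step} gives the main regularity result.

\begin{thm}\label{thm:holo}
For each $A$ there are constants $C$ and $a$ with the following property. Let $f\in\fF$, $t\in[0,T]$, $v\in\cV_A$ and $0<\eps<1/2$, and put $R(\eps)=C^{-1}(\log1/\eps)^{-a}$. Then there is a holomorphic function $q$ on the complex ball $\{\|p\|_{2,\infty}<R(\eps)\}$, real for real $p$, with $|q|\le C$ and
$$|b(t,v+p)-q(p)|\le\eps\qquad\text{for real }p .$$
\end{thm}
\begin{proof}
Let $\rho$ be small. By Lemma \ref{lem:b}(a), the zero family is a $(C_b\rho,\rho,0)$-approximation. Apply Lemma \ref{lem:step} to it, and let $q^1_h$ be the linear part of $g_h$ at $0$. On the ball of radius $R_1=\rho^{1.02}$, Cauchy's estimate bounds the higher-order terms of $g_h$ by $C\rho^{1.039}$. Also $|g_h(0)|\le C\rho^{1.04}$. So the error of $q^1$ is at most $w_1=\rho^{1.03}$.

Since $w_1\le R_1$, the linear form $q_h^1$ has norm at most $C_b+1$ on real vectors, and at most $2C_b+2$ on complex vectors. This bound does not depend on $\rho$.

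Fix $K=2C_b+3$ and $c_*=\min(c_K,1.03^{-100})$. Apply Lemma \ref{lem:step} repeatedly, setting
$$q_h^{j+1}=q_h^j+g_h-g_h(0),\qquad w_{j+1}=w_j^{1.03},\qquad R_{j+1}=c_*R_j .$$
The error of $q^{j+1}$ is at most $2w_j^{1.04}\le w_{j+1}$. The choice of $c_*$ preserves the condition $\log(1/w_j)\le R_j^{-1/100}$. By the Schwarz lemma, step $j$ increases the constant in $|q_h(\xi)|\le K\|\xi\|$ by at most $2w_j^{0.999}/R_{j+1}$. These increments sum to less than $1$ when $\rho$ is small. So $q^j$ is a $(w_j,R_j,K)$-approximation for every $j$.

Since $\log(1/w_j)=1.03^j\log(1/\rho)$, we reach $w_j\le\eps$ with $R_j\ge C^{-1}(\log1/\eps)^{-a}$. Finally take $t_0=t$ and the empty history $h$, and put $q=b(h)+q^j_h$.
\end{proof}

\section{Error Analysis}\label{sec:errors}
The algorithm has three sources of error: the finite basis, the grid of dates, and the finite sample. We begin with the basis.

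\begin{thm}\label{thm:basis}
For every $\eta>0$ there is $k$ such that, for all sufficiently small $\eps$, the basis of Section \ref{sec:basis} has $r\le\eps^{-\eta}$ elements and
$$\sup_{f\in\fF}\ \sup_{t\le T}\ \inf_{\alpha\in\R^r}\ \sup_{v\in\cK}\Bigl|b(t,v)-\sum_{i=1}^r\alpha_i\varphi_i(v)\Bigr|\le3\eps .$$
\end{thm}
\begin{proof}
\emph{Localization.} The functions $v$ and $\tilde v$ agree on $[-\Lambda,\Lambda]$. In \eqref{eq:Fs}, for bounded $m$, the process $\Xi$ is Gaussian with bounded variance and mean $O(1+B_s^*)$. So replacing $v$ by $\tilde v$ changes $F_s$ by at most
$$C\exp(-\sqrt L\,\Lambda+CL+C\sqrt L\,B^*_s).$$
By Lemmas \ref{lem:occ} and \ref{lem:mono}, $|b(t,v)-b(t,\tilde v)|\le C\e^{-\sqrt L\Lambda+CL}$. This is at most $\eps$ when $A_2$ is large.

\emph{Taylor expansion.} All derivatives of $\tilde v$ are bounded uniformly. By Parseval's identity and the Cauchy--Schwarz inequality,
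$$\|v^{(l)}\|_{2,\infty}\le C_j\sqrt\Lambda\,(2^l\Omega)^{-j}\qquad(l\ge1),$$
for every $j$. The radius $R$ is a negative power of $L$. So we can choose $j$ such that, for small $\eps$, the right side is at most $4^{-k(l+1)}R/2$. In particular $v^{(0)}\in\cV_A$, for an $A$ depending only on $\cK$.

Choose a point $v^*$ in each cell, and let $q$ be the function of Theorem \ref{thm:holo} centered at $v^*$. For $v^{(0)}$ in that cell, write $\tilde v-v^*=\sum_{l\ge0}p_l$, with $p_0=v^{(0)}-v^*$ and $p_l=v^{(l)}$ for $l\ge1$. Then $\|p_l\|_{2,\infty}\le4^{-k(l+1)}R/2$ for all $l$, and $|b(t,\tilde v)-q(\sum p_l)|\le\eps$.

The map $(z_l)\mapsto q(\sum z_lp_l)$ is holomorphic and bounded by $C$ for $|z_l|\le2^{k(l+1)}$. Its Taylor coefficient of multi-degree $(j_l)$ is a polynomial in the Fourier coefficients of $\tilde v$, of weight at most $s=\sum(l+1)j_l$. By Cauchy's estimate it is bounded by $C2^{-ks}$. There are at most $2^s$ multi-degrees of weight $s$. So discarding those with $s>n_*$ costs at most $C2^{-(k-1)n_*}\le\eps$. What remains is in the span of the basis.

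\emph{Counting.} Block $l$ has $N_l\le C\Lambda\Omega2^l$ coefficients. The values of $v^{(0)}$ form a bounded set in a space of dimension $O(\Lambda\Omega)$. A volume comparison bounds the number of cells by $\exp(O(L^{3/4}\log L))$. A generating function bounds the number of monomials of weight at most $n_*$ by
$$4^{n_*}\prod_{l\ge0}\bigl(1-4^{-(l+1)}\bigr)^{-N_l}\le4^{n_*}\exp\bigl(O(L^{3/4})\bigr).$$
Hence $r\le\eps^{-3/(k-1)-o(1)}$, and it suffices to take $k>1+3/\eta$.
\end{proof}

\begin{thm}\label{thm:paths}
Fix $\eta>0$, and let $\eps$ be sufficiently small. Run the algorithm of Section \ref{sec:overall} with the $r\le\eps^{-\eta}$ basis functions of Theorem \ref{thm:basis} and with $N\ge\eps^{-3-2\eta}$ paths. For every $f\in\fF$, the expected reward of $\tau_{\hat\alpha}$ on a fresh path, averaged over the sample, is within $\eps$ of the supremum in \eqref{eq:problem}.
\end{thm}
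\begin{proof}
Let $\Delta=T/n$, and let $G$ be the event that $B^*_T\le L$ and that $B$ oscillates by at most $L\sqrt\Delta$ on each grid interval. Then $\tP(G^c)\le\eps^{10}$. Put $e=CL\sqrt\Delta$, with $C$ large. On $G$, if $D_{t_j}>e$ then $D>0$ on $[t_j,t_{j+1}]$. This follows from Lemma \ref{lem:b}(c) when $m_{t_j}$ is bounded, and from $|b|\le C$ when $m_{t_j}$ is large.

Constants belong to the span of the basis. So Theorem \ref{thm:basis} gives a rational array $\alpha$ whose threshold lies between $b+e$ and $b+3e$ at every date. On $G$ we have $\tau_\alpha\le\tau^*$. At time $\tau_\alpha$, either $D\le3e$ or the horizon has been reached, so the remaining value is at most $Ce^2$ by Lemma \ref{lem:S}. By the martingale property, the loss of $\tau_\alpha$ is at most
$$Ce^2+C\,\tP(G^c)^{1/2}=O(\eps/L).$$

At a single date, the stopping regions form a class of VC dimension at most $r$. By Sauer's lemma, the vector of stopping times on $N$ given paths takes at most $(N+1)^{rn}$ values as $\alpha$ varies. The rewards are dominated by $\int_0^T|f(s,X_s)|\,ds$, which has a bounded second moment. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected uniform deviation of the sample mean by
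$$C\sqrt{rn\log(N+1)/N}=o(\eps).$$
The expected loss of $\tau_{\hat\alpha}$ exceeds that of $\tau_\alpha$ by at most twice this amount.
\end{proof}

\section{Regression on the Value Function}\label{sec:lower}
Let $V^f_t$ be the value of \eqref{eq:problem} from time $t$, given the observations up to $t$. We regard it as an element of $L^2(\PP)$.

In this section we assume that $\Theta$ is not a trigonometric polynomial, that is, not a finite linear combination of functions $\e^{i\omega x}$ with $\omega$ real. This holds for every non-zero compactly supported $\Psi$. Indeed, $\Theta$ then has compact support, and $\Theta=0$ would force $(\e^\Psi)'$ to be a multiple of $\e^{\kappa x^2}$, hence zero.

A smooth function whose translates span a finite-dimensional space is an exponential polynomial, and a bounded exponential polynomial is trigonometric. So for each $k$ we can choose points $a_1,\dots,a_k$ such that the functions $\phi_j=\Theta'(\cdot+a_j)$ are linearly independent modulo constants. Put $\phi_0(x)=x$ and $\Phi=(\pi_T(\phi_j))_{j=0}^k$.

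\begin{lemma}\label{lem:density}
The law of $\Phi$ dominates a positive multiple of Lebesgue measure on some cube contained in $\{y\in\R^{k+1}:|y_0|<1/4\}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:F}(i), $\Phi$ is a smooth function of $(\mu,m)\in L^2(0,T)\times\R$. In \eqref{eq:Xi}, the path $\mu$ enters only by adding to $\Xi$ the solution of $\dot\alpha_r=\mu_{T-r}-\lambda_{T-r}\alpha_r$, $\alpha_0=0$. Every smooth $\alpha$ with $\alpha_0=0$ arises in this way. Let $v^0$ be the function $v_T$ for $\alpha=0$. Choose $m$ so that $\pi^0\propto\e^\Psi v^0\gamma_{T,m}$ has mean zero.

Take $\alpha$ supported in $[0,\theta]$ and equal to $a_j$ on a subinterval $I_j$, for each $j$. Vary $\alpha$ by a non-negative bump of integral $1$ supported in $I_j$. By \eqref{eq:v}, as $\theta\to0$ we have $v_T\to v^0$, and the derivative of $\log v_T$ in this direction tends to $-\phi_j$. Both limits hold pointwise and boundedly. The derivative of $\log\gamma_{T,m}$ in $m$ is $\phi_0$ plus a constant.

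So the Jacobian of $\Phi$ in these $k+1$ directions converges, up to signs, to the covariance matrix of $\phi_0,\dots,\phi_k$ under $\pi^0$. This matrix is invertible. Hence $\Phi$ has full rank at a point where $|\Phi_0|<1/8$.

Smooth paths starting from $m_0$, paired with their endpoints, are dense in $L^2\times\R$. So we may take the point to be such a path, and the directions to be orthonormal in the Cameron--Martin space of $(m_t)$. Under $\tP$, the coordinates along these directions are standard Gaussian and independent of the remainder of the path. Apply the inverse function theorem in these coordinates, uniformly for remainders in a small neighborhood. That neighborhood has positive probability. This proves the claim under $\tP$, and $\PP\ge c\,\tP$.
\end{proof}

\begin{thm}\label{thm:lower}
Suppose that $\Theta$ is not a trigonometric polynomial. For every $\eta>0$ there is $c_\eta>0$ with the following property. For every $r\ge1$ there is a date $t<T$ such that every subspace $\cH\subset L^2(\PP)$ of dimension at most $r$ satisfies
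$$\sup_{f\in\fF}\ \dist(V_t^f,\cH)\ge c_\eta\,r^{-\eta}.$$
\end{thm}
\begin{proof}
Fix $k$, on which constants may now depend. The rewards
$$f_{\theta,\beta}=x+\sum_{j=1}^k\theta_j\phi_j-\beta$$
belong to $\fF$ when $|\beta|\le1$ and $|\theta|$ is small. With $\mathbf n=(1,\theta)$ we have $\pi_T(f_{\theta,\beta})=\mathbf n\cdot\Phi-\beta$. For small $|\theta|$ we also have $|\mathbf n\cdot y|\le1/2$ on the cube of Lemma \ref{lem:density}.

By that lemma, there is a measure $\mathbb Q\le\PP$ under which the law of $\Phi$ is a positive multiple of Lebesgue measure on the cube. Let $\chi_0\in C_c^\infty(-1,1)$ equal $1$ on $[-1/2,1/2]$, and put $\chi_\omega(s)=\chi_0(s)\e^{i\omega s}$. Then, $\mathbb Q$-almost everywhere,
$$\e^{i\omega\mathbf n\cdot\Phi}=\int_{-1}^1\chi_\omega''(\beta)\,\bigl(\pi_T(f_{\theta,\beta})\bigr)^+d\beta,\qquad\int|\chi_\omega''|\le C(1+\omega^2).$$

The vectors $\omega\mathbf n$ fill a cone with non-empty interior. This cone contains $2r$ points of the Fourier lattice of the cube with $\omega\le Cr^{1/(k+1)}$. The corresponding exponentials are orthogonal in $L^2(\mathbb Q)$ and have equal norms. By Bessel's inequality, one of them is at distance at least $c$ from the complexification of $\cH$. Therefore
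\begin{align}\label{eq:ridge}
\sup_{\theta,\beta}\ \dist\bigl((\pi_T(f_{\theta,\beta}))^+,\cH\bigr)\ge c\,r^{-2/(k+1)} .
\end{align}

By Lemma \ref{lem:F}, $\|\pi_s(f)-\pi_{s'}(f)\|_{L^2}\le C|s-s'|^{1/2}$. So, in $L^2$,
$$V^f_{T-u}=u\,(\pi_{T-u}(f))^++O(u^{3/2})=u\,(\pi_T(f))^++O(u^{3/2}).$$
Let $u$ be a small multiple of $r^{-4/(k+1)}$. Then \eqref{eq:ridge} gives $\sup_f\dist(V^f_{T-u},\cH)\ge c\,r^{-6/(k+1)}$. Since $k$ is arbitrary, the theorem follows.
\end{proof}

\begin{rem}
The numerical example in \cite{Lud} adds the current expected reward and the European value to the basis. These two functions depend linearly on the reward. Over the family $f_{\theta,\beta}$, each of them stays in a space of dimension at most $k+2$. Theorem \ref{thm:lower} therefore remains true when a fixed number of such reward-dependent functions is added to $\cH$.
\end{rem}

\section{Conclusion}\label{sec:concl}
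For the monotone model \eqref{eq:model}--\eqref{eq:problem}, the infinite dimension of the filter costs less than any power of $1/\eps$ when the threshold is approximated. In the non-degenerate case it costs more than any power when the value function is approximated in a fixed basis. This suggests that simulation schemes for such problems should parametrize the stopping boundary.

Several questions remain. Our proof uses a scalar signal, a linear sensor, independent noises and a uniformly increasing reward, so it does not cover the general model of \cite{Lud}. We assumed that the filter is computed exactly, and we did not study how to carry out the empirical maximization efficiently. Theorem \ref{thm:lower} bounds the projection error, and does not by itself bound the loss of a regression-based rule. Finally, we do not know whether the radius in Theorem \ref{thm:holo} can be taken independent of $\eps$.

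\end{document}
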